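\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A One-Potential Proof of the Optimal Convergence Rate\\ of Splash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splash parallelizes stochastic gradient descent by running $m$ threads on
reweighted samples and averaging them periodically. Zhang and Jordan proved that
it attains the optimal rate on smooth and strongly convex objectives. In this
paper, we give a short, self-contained proof of their theorem. It uses one
potential function that synchronization cannot increase, one inequality for a
single gradient step, and one telescoping sum. The resulting bound is stronger
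than the original: the leading constant is halved, the cross term disappears,
and no preprocessing is required.
\end{abstract}

\section{Introduction}

Periodic averaging is a standard way to parallelize stochastic gradient descent
(SGD) when communication is expensive. Each of $m$ threads takes $n$ steps on its
own, the results are averaged, and this is repeated for $T$ iterations. The main
theorem of Zhang and Jordan~\cite[Theorem~2]{splash} shows that the version
implemented in Splash has mean-squared error
\begin{equation}\label{eq:original}
  \E\|w^T-w^*\|^2\le \frac{4G^2}{\lambda^2Tmn}
  +\frac{C_1}{Tm^{1/2}n^{3/2}}+\frac{C_2}{Tn^2}.
\end{equation}
Here $G$ bounds the gradients, $\lambda$ is the strong convexity parameter, and
$C_1,C_2$ do not depend on $T,m,n$.

\paragraph{Original Proof} The argument in~\cite{splash} proceeds one iteration
at a time. It bounds the mean-squared error and the conditional bias of a thread
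separately, each by one induction for the first iteration and another for the
later ones. A fifth induction solves a nonlinear recursion across iterations. To
close that recursion, the algorithm is given a preprocessing step, which confines
the synchronized iterates to a small ball containing~$w^*$.

\paragraph{New Proof} We proceed one gradient step at a time and follow a single
function of the threads' current vectors. Synchronization cannot increase this
function, so the division into iterations plays no role. Its expectation obeys a
linear recursion, which telescopes. We need no estimate of the bias accumulated
over an iteration, no estimate of the disagreement between threads, and no small
ball. The proof yields~\eqref{eq:original} with $C_1=0$, and it invokes no earlier
result on SGD.

\section{Parallel SGD with Weighted Samples}

Let $S$ be a finite dataset and $W\subset\R^d$ a feasible set. The objective and
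its minimizer are
\[
  L(w)=\frac1{|S|}\sum_{x\in S}\ell(w;x),\qquad w^*=\arg\min_{w\in W}L(w).
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_W$ for the
projection onto $W$.

Thread $i$ holds a vector $w_i$, initially equal to $w^0\in W$. Splash gives every
sample weight $m$, so a step advances the clock $t$ by $m$ and has stepsize
$m\eta_t$. Number the steps $s=1,\dots,Tn$ consecutively across iterations. Then
$t=ms$, and with $\eta_t=2/(\lambda t)$, step $s$ is
\begin{equation}\label{eq:step}
  w_i\leftarrow\Pi_W\Big(w_i-\frac{2}{\lambda s}\nabla\ell(w_i;x_{i,s})\Big),
  \qquad i=1,\dots,m,
\end{equation}
where the samples $x_{i,s}$ are independent and uniform on $S$.

Let $\bar w=\frac1m\sum_i w_i$. After step $kn$ the threads \emph{synchronize}:
every $w_i$ is replaced by $w^k=P(\bar w)$. We allow any map $P$ such that
\begin{equation}\label{eq:P}
  P(w)\in W\quad\text{and}\quad\|P(w)-w^*\|\le\|w-w^*\|
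  \qquad\text{for all }w\in W.
\end{equation}
The identity gives plain averaging. In~\cite{splash}, $P$ is the projection onto
a ball that is chosen before the run, contains $w^*$, and is centered at an SGD
iterate, hence at a point of $W$. This projection satisfies~\eqref{eq:P}: it
moves $w$ along the segment toward the center, and it is nonexpansive and
fixes~$w^*$.

\section{Strategy for the Proof}

This section motivates the potential. The formal argument does not depend on it.

\subsection{Two naive potentials}

The first candidate is $V=\frac1m\sum_i\|w_i-w^*\|^2$. It obeys the usual
recursion for sequential SGD, but the noise term of that recursion does not
shrink with $m$.

The second candidate is $\|\bar w-w^*\|^2$. Its noise term has the desired factor
$1/m$. However, the expected update of a thread is nonlinear, because of the
varying Hessian and the projection. The expected update of $\bar w$ is therefore
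not determined by $\bar w$ alone.

\subsection{Our potential}

Both nonlinear effects are at most quadratic in $\|w_i-w^*\|$, so their average
over the threads is bounded by a multiple of $V$. This suggests the potential
\begin{equation}\label{eq:potential}
  \Phi=\|\bar w-w^*\|^2+K^2V^2
\end{equation}
for a suitable constant $K$. The contraction of the second term pays for the
nonlinearity in the first. The second term brings its own noise, but this is only
of third order in the stepsize.

\section{Convergence Analysis}

We work under the three assumptions of~\cite{splash}, writing $M$ for the
Lipschitz constant of the Hessian.

\begin{assumption}\label{as:set}
The set $W$ is compact and convex, has diameter $R$, and contains the open ball
of radius $\rho>0$ centered at $w^*$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For every $w\in W$ and $x\in S$,
\[
  \|\nabla\ell(w;x)\|\le G,\qquad \|\nabla^2\ell(w;x)\|\le H,\qquad
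  \|\nabla^2\ell(w;x)-\nabla^2\ell(w^*;x)\|\le M\|w-w^*\|.
\]
\end{assumption}

\begin{assumption}\label{as:convex}
There is $\lambda>0$ such that $\nabla^2L(w)\succeq\lambda I$ on $W$.
\end{assumption}

The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:set}--\ref{as:convex} hold, let $\eta_t=2/(\lambda t)$,
and let $P$ satisfy~\eqref{eq:P}. Then for all $T,m,n\ge1$,
\begin{equation}\label{eq:main}
  \E\|w^T-w^*\|^2\le\frac{2G^2}{\lambda^2Tmn}+\frac{C}{T^2n^2},
\end{equation}
where $C$ depends only on $\lambda,G,H,M,\rho,R$. In particular,
\eqref{eq:original} holds with $C_1=0$ and $C_2=C$.
\end{theorem}

Thus the error is $O(1/(Tmn))$ whenever $m=O(Tn)$, whereas~\eqref{eq:original}
gives this rate for $m=O(n)$. The bound depends on $T$ and $n$ only through the
number of steps $Tn$. The proof applies unchanged to any schedule of
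synchronizations that includes one after the last step.
Appendix~\ref{app:constant} shows that, up to a numerical factor, $C$ need be no
larger than the constant $C_2$ produced by the original proof.

\section{Related Work}

The $O(1/t)$ mean-squared error of sequential SGD is classical; see Rakhlin et
al.~\cite{rakhlin}. For a single iteration, Zhang, Duchi and
Wainwright~\cite{zdw} obtained the rate $O(1/(mn)+n^{-3/2})$. We know of no
earlier proof of~\eqref{eq:original} itself other than the one in~\cite{splash}.

The algorithm is now usually called local SGD. Analyses that assume no regularity
of the Hessian~\cite{stich,woodworth} leave an additional term of order $1/T^2$
or, up to logarithms, $1/(T^2n)$, so they do not give~\eqref{eq:original}.
Spiridonoff et al.~\cite{spiridonoff} treat a single iteration under weaker
smoothness, with an $o(1/n)$ remainder.

The closest analyses control a Taylor remainder by fourth moments.
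Godichon-Baggioni and Saadane~\cite{gbs} and Dieuleveut and Patel~\cite{dp} do so
for time-averaged iterates with larger stepsizes. Yuan and Ma~\cite{yuanma} obtain
a higher-order term that, up to logarithms, is smaller than ours for large $T$.
Their result concerns unconstrained, time-averaged iterates with a stepsize tuned
to the horizon. These proofs take moment bounds established separately and insert
them into an error decomposition or a descent inequality. Patel~\cite{patel} uses
coupled recursions for second and fourth moments of the error and of the
disagreement between threads. For decentralized SGD, Li and Wai~\cite{liwai}
combine such disagreement bounds with a descent inequality through a Lyapunov
function.

Several ingredients of our proof are borrowed. Linearizing at the optimum is
familiar from Polyak and Juditsky~\cite{pj}, and controlling the remainder by a
fourth moment from Bach and Moulines~\cite{bm}. Following the average between
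synchronizations is the method of Stich~\cite{stich}. Woodworth et
al.~\cite{woodworth} exploit the fact that linear updates commute with averaging.
Potentials that mix the averaged vector with an average of local quantities appear
in~\cite{yuanma}. Telescoping with polynomial weights is as in Lacoste-Julien et
al.~\cite{lsb}. Our treatment of the projection is a pointwise version of a Markov
inequality step in~\cite{splash}. Our contribution is the observation that the
potential~\eqref{eq:potential} satisfies a closed one-step inequality and is
monotone under synchronization, so that no other quantity has to be tracked.

\section{Conclusion}

We have derived the optimal rate of Splash from a one-step inequality for
$\|\bar w-w^*\|^2+K^2V^2$. The proof also explains why the synchronization
schedule does not affect the bound. The nonlinearity is controlled by the distance
from the threads to the optimum, and each thread reduces that distance without
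communicating.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first choose units. Let $\sigma=2G/\lambda$, substitute $w=w^*+\sigma u$, and
divide the loss by $\sigma G$. This divides gradients by $G$, multiplies Hessians
by $2/\lambda$, and turns the stepsize in~\eqref{eq:step} into $1/s$. Hence we may
assume
\[
  w^*=0,\qquad G=1,\qquad\lambda=2,
\]
provided that we multiply the final bound by $\sigma^2$. From now on, $H,M,\rho,R$
denote the rescaled constants. Define
\[
  K=\frac M2+\frac4{\rho^2},\qquad \tau=\max\Big\{H,\frac2\rho\Big\},\qquad
  V=\frac1m\sum_{i=1}^m\|w_i\|^2,\qquad \Phi=\|\bar w\|^2+K^2V^2,
\]
and note that $\tau\ge H\ge2$.

A synchronization replaces both $\|\bar w\|^2$ and $V$ by $\|P(\bar w)\|^2$. Since
$\|P(\bar w)\|^2\le\|\bar w\|^2\le V$, it cannot increase $\Phi$. Gradient steps
are handled by the next lemma, which is proved in Section~\ref{app:lemma}.

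\begin{lemma}\label{lem:step}
Fix $w_1,\dots,w_m\in W$ and $0<\gamma\le1/\tau$. Let
$w_i^+=\Pi_W(w_i-\gamma g_i)$, where $g_i=\nabla\ell(w_i;x_i)$ and the $x_i$ are
independent and uniform on $S$. Then the potential $\Phi^+$ of the new vectors
satisfies
\[
  \E\Phi^+\le(1-\gamma)^3\Phi+\frac{\gamma^2}m+4K^2\gamma^3 .
\]
\end{lemma}

Let $\phi_s$ be the expected potential after step $s$ and any synchronization
that follows it, and let $\phi_0$ be the initial potential. Put
$C_0=4K^2+\tau^3(R^2+K^2R^4)$. Then
\begin{equation}\label{eq:telescope}
  s^3\phi_s\le(s-1)^3\phi_{s-1}+\frac sm+C_0\qquad\text{for all }s\ge1.
\end{equation}
For $s\ge\tau$, this follows from Lemma~\ref{lem:step} with $\gamma=1/s$, applied
conditionally on the past. For $s<\tau$, it holds because $\Phi\le R^2+K^2R^4$
always. Summing~\eqref{eq:telescope} over $s=1,\dots,N$ with $N=Tn$ gives
\begin{equation}\label{eq:final}
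  \E\|w^T\|^2\le\phi_N\le\frac1{N^3}\Big(\frac{N(N+1)}{2m}+C_0N\Big)
  \le\frac1{2mN}+\frac{C_0+1/2}{N^2}.
\end{equation}
Multiplying by $\sigma^2=4G^2/\lambda^2$ proves~\eqref{eq:main}.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

Let $A=\nabla^2L(0)$. The minimizer is interior, so $\nabla L(0)=0$ and
$\nabla L(w)=\int_0^1\nabla^2L(\theta w)\,w\,d\theta$. Hence, for $w\in W$,
\begin{equation}\label{eq:gradient}
  \langle w,\nabla L(w)\rangle\ge2\|w\|^2
  \qquad\text{and}\qquad
  \|\nabla L(w)-Aw\|\le\frac M2\|w\|^2 .
\end{equation}
We bound the two terms of $\Phi^+$ in turn, using $\E g_i=\nabla L(w_i)$ and
$\|g_i\|\le1$.

\paragraph{First term.} Since $w_i\in W$, the projection moves $w_i-\gamma g_i$ by
at most $\gamma$. If $\|w_i\|<\rho/2$, it does not move it at all, because
$\gamma\le\rho/2$. In either case the displacement is at most
$4\gamma\|w_i\|^2/\rho^2$. Together with~\eqref{eq:gradient}, this gives
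\[
  \|\E w_i^+-(I-\gamma A)w_i\|\le\gamma K\|w_i\|^2 .
\]
Since $\gamma\le1/H$, we have $0\preceq I-\gamma A\preceq(1-2\gamma)I$. Averaging
over $i$ therefore yields
$\|\E\bar w^+\|\le(1-2\gamma)\|\bar w\|+\gamma KV$. By the Cauchy--Schwarz
inequality with weights $1-2\gamma$ and $\gamma$,
\[
  \|\E\bar w^+\|^2\le(1-\gamma)\big((1-2\gamma)\|\bar w\|^2+\gamma K^2V^2\big)
  \le(1-\gamma)^3\|\bar w\|^2+\gamma K^2V^2 .
\]
The vectors $w_i^+$ are independent, and each lies within $\gamma$ of the
nonrandom point $w_i$. Thus $\E\|\bar w^+-\E\bar w^+\|^2\le\gamma^2/m$, and
\begin{equation}\label{eq:first}
  \E\|\bar w^+\|^2\le(1-\gamma)^3\|\bar w\|^2+\gamma K^2V^2+\frac{\gamma^2}m .
\end{equation}

\paragraph{Second term.} Let $Z=\frac1m\sum_i\langle w_i,g_i\rangle$. Then
$\E Z\ge2V$ by~\eqref{eq:gradient}, and $Z^2\le V$ by Cauchy--Schwarz. Since
$0\in W$, the projection does not increase norms, so
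$0\le V^+\le V+\gamma^2-2\gamma Z$. Squaring and taking expectations,
\begin{align}
  \E[(V^+)^2]&\le(V+\gamma^2)^2-8\gamma V^2+4\gamma^2V\nonumber\\
  &=(1-8\gamma)V^2+6\gamma^2V+\gamma^4
  \;\le\;(1-5\gamma)V^2+4\gamma^3,\label{eq:second}
\end{align}
where the last step uses $2\gamma V\le V^2+\gamma^2$ and $\gamma\le1$.

\medskip
Add $K^2$ times~\eqref{eq:second} to~\eqref{eq:first}. The coefficient of $K^2V^2$
is $1-4\gamma\le(1-\gamma)^3$, which proves the lemma.\qed

\section{Size of the Constant}\label{app:constant}

This remark is not needed for Theorem~\ref{thm:main}. We keep the units of
Appendix~\ref{app:proof}. Inequality~\eqref{eq:second} holds for every
$0<\gamma\le1$, and $1-5\gamma\le(1-\gamma)^3$. Telescoping it alone gives
$\E V^2\le4/s^2$ after step $s$. Hence $s^3\phi_s\le(\tau^2R^2+4K^2)s$ for
$s\le\tau$. Using this bound up to step $\lfloor\tau\rfloor$ and
Lemma~\ref{lem:step} afterwards, we obtain~\eqref{eq:final} with
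$C_0=\tau^2R^2+4K^2$.

By~\eqref{eq:gradient} and $G=1$, every $w\in W$ has $\|w\|\le1/2$. Thus
$\rho\le R\le1$, which gives $K\ge4$ and $\tau^2R^2\le H^2R^2+K$. We may therefore
take $C=H^2R^2+5K^2$ in these units. In the same units, the proof in~\cite{splash}
gives a constant $C_2$ of order $\max\{\lceil H\rceil R,\;M+\rho^{-2}\}^2$. The two
agree up to a numerical factor.

\end{document}
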